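# Density estimation on a high-dimensional torus: non-negativity halves the exponent of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flat-top kernel estimators are $\sqrt n$-consistent for circular densities whose characteristic function has finite support. For $d$ angles and densities of total degree $k$, however, they require a sample size of order $d^k$. They also ignore the fact that a density is non-negative. This study determines how much that fact is worth. For every fixed $k\ge2$, the minimax mean integrated squared error is
$$\min\Big\{1,\ \sqrt{d^{\lfloor k/2\rfloor}/n}+n^{-1/(k+1)},\ d^k/n\Big\},$$
up to a power of $\log d$. Thus about $d^{\lfloor k/2\rfloor}$ observations are necessary and sufficient for a fixed accuracy. No sparsity, boundedness, or sum-of-squares assumption is made. Linear kernel estimators cannot attain this rate, even if the kernel is chosen with knowledge of the density. The proof determines the metric entropy of the non-negative trigonometric polynomials with mean one, up to logarithmic factors.

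## 1 Introduction

Let $\Theta_1,\dots,\Theta_n$ be a random sample from a density $f$ on the torus $\mathbb T^d=[0,2\pi)^d$. Such data arise when many angles are recorded together, such as the dihedral angles of a protein or wind directions at a network of stations. We take densities and $L^p$ norms with respect to the uniform probability measure, and write $\|\cdot\|$ for the $L^2$ norm. A kernel density estimator and its mean integrated squared error (MISE) are
$$\hat f_K(\theta)=\frac1n\sum_{i=1}^nK(\theta-\Theta_i),\qquad \mathrm{MISE}_f[\hat f_K]=\mathbb E_f\|\hat f_K-f\|^2 .$$

A flat-top kernel has Fourier transform equal to one near the origin. It attains the parametric rate when the characteristic function of $f$ has bounded support (Watson and Leadbetter, 1963; Politis and Romano, 1999; Chacón et al., 2007). Tsuruta (2026) gives an explicit bound of this kind on the circle, covering the uniform and cardioid distributions, and proposes the torus for further study.

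The direct extension of that bound is the number of Fourier coefficients divided by $n$. For densities of total degree $k$, this is of order $d^k/n$, which is uninformative unless the sample is very large. In this literature, non-negativity enters only afterwards, as a correction that does not increase the error (Glad et al., 2003).

Better results are known under additional assumptions. Eskenazis and Ivanisvili (2022) use the Bohnenblust–Hille inequality to learn *bounded* polynomials of degree $k$ on $\{-1,1\}^d$, with squared error $\varepsilon$, from $O(\varepsilon^{-k-1}\log d)$ evaluations. Eskenazis et al. (2023) study the corresponding metric entropy. A density of degree $k$, however, can take values of order $d^{\lfloor k/2\rfloor}$.

Alternatively, one may assume that $f$ is a square, as in Fernández-Durán and Gregorio-Domínguez (2014), or a sum of squares of degree at most $\lfloor k/2\rfloor$ each. For quadratics, non-negativity is within a logarithmic factor of such a representation (Charikar and Wirth, 2004). In higher degree, Blekherman (2006) shows on the sphere that sums of squares occupy a vanishing fraction of the volume of the non-negative polynomials.

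This study finds the optimal rate under non-negativity alone, for every degree $k\ge2$ and every relation between $n$ and $d$. Section 2 states the results. Section 3 compares them with kernel estimators, Section 4 applies them to two families of models, and Section 5 concludes. The Appendix contains the proofs.

## 2 Properties of non-negative trigonometric polynomials

Write $\phi_t(f)=\mathbb E_fe^{it\cdot\Theta}$ and $|t|=|t_1|+\dots+|t_d|$ for $t\in\mathbb Z^d$. Throughout,
$$k\ge2,\qquad h=\lfloor k/2\rfloor,\qquad d\ge2k .$$
The letters $c$ and $C$ denote positive constants that depend only on $k$.

**Definition 1.** Let $\mathcal P$ be the set of densities on $\mathbb T^d$ with $\phi_t(f)=0$ for $|t|>k$. Put
$$\psi=\min\Big\{1,\ \sqrt{d^h/n}+n^{-1/(k+1)},\ d^k/n\Big\}.$$

**Theorem 1.** *For all $n\ge1$,*
$$c\,\psi\ \le\ \inf_{\hat f}\sup_{f\in\mathcal P}\mathrm{MISE}_f[\hat f]\ \le\ C(\log d)^C\,\psi ,$$
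*where the infimum is over all estimators.*

**Remark 1.** The rate has the following regimes. The third is absent when $k=2$.

| Sample size | Order of $\psi$ |
|---|---|
| $n\le d^h$ | $1$ |
| $d^h\le n\le d^{h(k+1)/(k-1)}$ | $\sqrt{d^h/n}$ |
| $d^{h(k+1)/(k-1)}\le n\le d^{k+1}$ | $n^{-1/(k+1)}$ |
| $n\ge d^{k+1}$ | $d^k/n$ |

Counting coefficients therefore gives the correct rate only when $n$ reaches $d^{k+1}$. For example, a density of degree three has order $d^3$ free coefficients, but can be estimated from a sample nearly linear in $d$.

The main step is geometric. Let $\mathsf N(\delta)$ be the smallest size of a subset of $\mathcal P$ that comes within $L^2$ distance $\delta$ of every member of $\mathcal P$.

**Theorem 2.** *For $0<\delta\le1$,*
$$\log\mathsf N(\delta)\le C(\log d)^C\big(d^h\delta^{-2}+\delta^{-2k}\big).$$
*For $d^{-1/2}\le\delta\le c$,*
$$\log\mathsf N(\delta)\ge c\big(d^h\delta^{-2}+\delta^{-2k}\big).$$

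**Remark 2.** The lower bound $d^h\delta^{-2}$ is attained by sums of squares. Hence, at fixed resolution, all non-negative polynomials have the same entropy as the sums of squares, up to logarithms. This contrasts with the comparison by volume.

The intuition is as follows. A component that does not approximately factor behaves like an independent normal variable, an idea developed by De and Servedio (2014) and Kane (2017). If its degree exceeds $k/2$, then $f$ cannot contain its square, so nothing can offset its negative values. Lemma 2 in the Appendix gives a quantitative form of this intuition.

We next define an estimator that attains the rate.

**Definition 2.** Suppose that $n\le d^{k+1}$. Let $\mathcal N\subset\mathcal P$ be a smallest $\sqrt\psi$-net, and put $\tau^2=n/(1+\log|\mathcal N|)$. For each $w=(g-g')/\|g-g'\|$ with distinct $g,g'\in\mathcal N$, let $\hat w$ be the average of the values $w(\Theta_i)$ truncated to $[-\tau,\tau]$. Define
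$$\hat f_+=\arg\min_{g\in\mathcal N}\ \max_w|\langle g,w\rangle-\hat w| .$$
If $n>d^{k+1}$, let $\hat f_+$ be the $L^2$ projection onto $\mathcal P$ of the flat-top estimator with $K(\theta)=\sum_{|t|\le k}e^{-it\cdot\theta}$.

This is a minimum distance estimator in the sense of Yatracos (1985), and it is always a density. Its guarantee does not require the model to be exact.

**Theorem 3.** *For every square-integrable density $f$ on $\mathbb T^d$,*
$$\mathrm{MISE}_f[\hat f_+]\le C\inf_{g\in\mathcal P}\|f-g\|^2+C\|f\|^2(\log d)^C\psi .$$

Every $f\in\mathcal P$ satisfies $\|f\|\le3^k$, so Theorem 3 implies the upper bound in Theorem 1.

## 3 Comparison with kernel density estimators

**Theorem 4.** *With infima over non-random kernels $K\in L^2(\mathbb T^d)$,*
$$\inf_K\sup_{f\in\mathcal P}\mathrm{MISE}_f[\hat f_K]\ge c\min\{1,d^k/n\},$$
$$\sup_{f\in\mathcal P}\inf_K\mathrm{MISE}_f[\hat f_K]\ge c\min\{1,d^{2h}/n\}.$$

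The second inequality applies to the ideal kernel of Watson and Leadbetter (1963), which uses the unknown density. Even that kernel needs the square of the optimal sample size $d^h$. For example, when $k=4$ and $n=d^3$, its worst-case error stays bounded away from zero. The error of $\hat f_+$ is then $d^{-1/2}$, up to logarithms.

## 4 Application

### 4.1 Non-negative trigonometric sums

A common way to ensure non-negativity is to model $f$ by squares of trigonometric polynomials. The second family in Section A.6 consists of sums of squares of polynomials of degree at most $h$, and it gives the lower bound for $n\le d^{h(k+1)/(k-1)}$. In this range, assuming a sum-of-squares representation improves the minimax risk by at most a power of $\log d$.

### 4.2 Binary data

Theorems 1–3 also hold for densities on $\{-1,1\}^d$ with Walsh expansions of degree at most $k$. These are additive models with interactions of order at most $k$.

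The proofs need only the following changes. In Section A.2, take $N=d$ and $F(x)=f(x/R)$, which is multilinear and hence harmonic. Fact (F1) is Bonami's inequality, and (F5) follows from Hoeffding's inequality and a union bound. In Section A.6, replace $z_j$ by the $j$th coordinate, and replace $\cos(t\cdot\theta)$ by products of $k$ distinct coordinates among the first $m\ge k$.

## 5 Conclusion

Non-negativity reduces the sample size needed for densities of degree $k$ from $d^k$ to about $d^{\lfloor k/2\rfloor}$. The flat-top estimator is rate optimal for $n\ge d^{k+1}$, and it loses a power of $d$ when $n=d^a$ with $h<a<k+1$.

We have not determined the exact logarithmic factors. Moreover, $\hat f_+$ searches an exponentially large set, and we do not know whether the rate is attainable in polynomial time.

## Appendix A: Proofs

### A.1 Standard results

Besides the inequalities of Bernstein, Hoeffding, and Fano, we use the following facts.

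**(F1) Hypercontractivity** (Janson, 1997; Weissler, 1980). Let $P$ be a polynomial of degree at most $j$ in independent standard normal variables, or a trigonometric polynomial of total degree at most $j$. Then $\|P\|_{L^p}\le(p-1)^{j/2}\|P\|_{L^2}$ for $p\ge2$. Combined with $\|f\|\le\|f\|_{L^1}^{1/3}\|f\|_{L^4}^{2/3}$, this gives $\|f\|\le3^k$ on $\mathcal P$.

**(F2) Non-commutative Khintchine inequality** (Lust-Piquard, 1986; Pisier, 2003). For matrices $A_i$, independent standard normal variables $\gamma_i$, and Schatten norms of order $q\ge2$,
$$\Big(\mathbb E\Big\|\sum\gamma_iA_i\Big\|_q^q\Big)^{1/q}\le C\sqrt q\,\max\big\{\|(A_1,A_2,\dots)\|_q,\ \|(A_1^\top,A_2^\top,\dots)\|_q\big\}.$$

**(F3) Diagram formula** (Janson, 1997). A joint cumulant of multilinear forms in independent standard normal vectors is a sum of contractions. The sum is over pairings of all occurrences of equal vectors that connect all the forms.

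**(F4) Sudakov's inequality** (Ledoux and Talagrand, 1991). The logarithm of the $\eta$-covering number of a Euclidean set $\mathcal X$ is at most $C\eta^{-2}(\mathbb E\sup_{x\in\mathcal X}\langle x,G\rangle)^2$, where $G$ is standard normal.

**(F5) Random trigonometric sums** (Kahane, 1985, Chapter 6). Given $J$ frequencies $t\in\mathbb Z^m$ with $|t|\le k$, at least half of all choices of signs satisfy $\sup_\theta|\sum_t\varepsilon_t\cos(t\cdot\theta)|\le C\sqrt{mJ}$.

### A.2 Harmonic extension

Put $N=2d$, $q=\lceil(k+1)\log(N+1)\rceil$, and $R=C_0q^k$. The constant $C_0\ge1$ depends only on $k$. It is chosen large enough for the two applications of (2) below, whose moment bounds do not involve $R$.

For $x\in\mathbb R^N$, set $z_j=(x_{2j-1}+ix_{2j})/(2R)$. Given a real trigonometric polynomial $f$ of degree at most $k$, replace $e^{il\theta_j}$ by $z_j^l$ and $e^{-il\theta_j}$ by $\bar z_j^l$, for $l\ge0$. The result is a real harmonic polynomial $F(x)$ of degree at most $k$.

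When $\max_i|x_i|\le R$, the value $F(x)$ is a Poisson integral of $f$. For $f\in\mathcal P$, it is therefore non-negative, and $F(0)=1$. Also, $f$ has at most $(N+1)^k$ coefficients, each of modulus at most one. Hence, for every $x$,
$$F(x)\ge-\omega(x),\qquad \omega(x)=(N+1)^k\sum_{i=1}^N|x_i/R|^q. \tag{1}$$
By the choice of $q$, every random vector $Y$ satisfies
$$\max_i\|Y_i\|_{L^q}\le R/3\quad\Longrightarrow\quad\mathbb E\,\omega(Y)\le1. \tag{2}$$

Let $V=\mathbb R^N$. For a finite set $I$ of *slots*, write $V^I=\bigotimes_{\alpha\in I}V$, with Euclidean norm $\|\cdot\|$. For $g\in V^I$ and $S\subset I$, the *flattening* of $g$ is the matrix with rows indexed by the slots in $S$ and columns indexed by the others. We denote its Schatten $p$-norm by $\|g\|_{S,p}$, and put
$$[g]=\max_{\emptyset\ne S\subsetneq I}\|g\|_{S,\infty}.$$
We write $g(\xi)$ for the polynomial obtained by putting $\xi$ in every slot.

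Define $f_\ell=\nabla^\ell F(0)$ and $\|f\|_*^2=\sum_{\ell\le k}\|f_\ell\|^2$. Under the standard normal law, the homogeneous parts of a harmonic polynomial are orthogonal, with squared norms $\|f_\ell\|^2/\ell!$. The monomials used to define $F$ are also orthogonal, and those of degree $\ell$ have norms of order $R^{-\ell}$. Thus
$$cR^{-k}\|f\|\le\|f\|_*\le C\|f\|. \tag{3}$$

Finally, suppose that $\Phi(s)=1+\sum_{p=1}^k\Phi_ps^p\ge-a$ on $[-s_0,s_0]$, where $a\ge0$. Its odd part is bounded in modulus by its even part plus $a$. Equivalence of norms on polynomials of degree at most $k$ gives
$$s_0|\Phi_1|\le C\Big(1+a+\sum_{p\ge2\text{ even}}s_0^p|\Phi_p|\Big). \tag{4}$$

### A.3 An inequality for non-negative polynomials

We first construct random vectors with prescribed cumulants.

**Lemma 1.** *Let $a$ be a tensor with $b$ slots, where $2\le b\le k$. There is a random vector $Y$, with law measurable in $a$, such that $\|Y_i\|_{L^q}\le Cq^{k/2}[a]^{1/b}$ for all $i$, and*
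$$\mathbb EF(x+Y)=(e^{a(\nabla)}F)(x)$$
*for every harmonic polynomial $F$ of degree at most $k$.*

*Proof.* Treat $\log\mathbb Ee^{\xi\cdot Y}$ as a formal power series, discarding degrees above $k$. For $P=\sum_{j=2}^ka_j(\xi)$ with symmetric $a_j$, put $[P]=\max_j[a_j]$. Symmetrization does not increase $[\,\cdot\,]$.

Suppose that $[P]\le\epsilon\le\epsilon_0$, where $\epsilon_0=\epsilon_0(k)$ is small, and let $\lambda=\epsilon^{1/(4k)}$. For independent standard normal vectors $X^\alpha$, consider
$$Y^{(j)}=\lambda(X^1+\dots+X^{j-1})+\lambda^{1-j}a_j(X^1,\dots,X^{j-1},\cdot).$$
Shifting the normal vectors gives
$$\log\mathbb Ee^{\xi\cdot Y^{(j)}}=\tfrac{j-1}2\lambda^2\|\xi\|^2+\log\mathbb E\exp\big\{\lambda^{1-j}a_j(X^1+\lambda\xi,\dots,X^{j-1}+\lambda\xi,\xi)\big\}.$$
The first cumulant of the expression in braces is $a_j(\xi)$. By (F3), the others contribute boundedly many terms $D(\xi)$ with bounded coefficients. Each $D$ is a connected contraction of $p\ge2$ copies of $\lambda^{1-j}a_j$. No copy is contracted with itself, and the last slot of every copy is free.

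We claim that $[D]\le(\lambda^{1-j}\epsilon)^p\le\epsilon^{3/2}$. Split the free slots into non-empty sets of inputs and outputs, and order the copies as follows.

1. First come those whose free slots are all inputs, in decreasing order of graph distance from the remaining copies.
2. Next come those with free slots of both kinds.
3. Last come those whose free slots are all outputs, in increasing order of distance from the remaining copies.

By connectedness, each copy has an input or a link to an earlier copy. It also has an output or a link to a later copy. The flattening of $D$ is therefore a product of $p$ non-trivial flattenings of $\lambda^{1-j}a_j$, each tensored with an identity. This proves the claim.

The sum of independent $Y^{(2)},\dots,Y^{(k)}$ thus has cumulant series $\sigma^2\|\xi\|^2+P-P'$, where $\sigma^2\le C\lambda^2$ and $[P']\le C\epsilon^{3/2}\le\epsilon/2$. Each coordinate of $a_j(X^1,\dots,X^{j-1},\cdot)$ has variance at most $\epsilon^2$. By (F1), the coordinates of the sum have $L^q$ norm at most $Cq^{k/2}\epsilon^{1/(4k)}$.

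Repeat the construction with $P'$ and $\epsilon/2$, and continue indefinitely. The sum of the resulting independent vectors converges in $L^q$. Its cumulant series is $P$ plus a multiple of $\|\xi\|^2$.

For $a\ne0$, take $P=\epsilon_0a(\xi)/[a]$ and multiply the vector by $([a]/\epsilon_0)^{1/b}$. Taylor's formula gives the stated identity, because the Laplacian annihilates $F$. The construction is explicit, hence measurable. ∎

Let $I=\{1,\dots,\ell\}$ with $\ell\le k$, and let $\emptyset\ne B\subset I$. Define
$$\mathcal S(B)=\{S\subset I:\ |S|\le h,\ S\cap B\ne\emptyset\}.$$
Call $S$ *short* if $B\subset S$ and $|S|<h$. Put $p_S=4$ for short sets and $p_S=\infty$ otherwise.

**Lemma 2.** *For $f\in\mathcal P$ and $g\in V^I$,*
$$|\langle f_\ell,g\rangle|\le C\max_{S\in\mathcal S(B)}\|g\|_{S,p_S}.$$

*Proof.* We use downward induction on $b=|B|$, for all $\ell\le k$ simultaneously. Normalize the maximum to one. Let $A=I\setminus B$, and take independent standard normal vectors $X=(X^\alpha)_{\alpha\in A}$. For $S\supset B$, let $\kappa_S(X)\in V^S$ be $g$ contracted with $X^\alpha$ in each slot $\alpha\notin S$. Write $\kappa=\kappa_B$.

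*A test distribution.* Fix $|s|\le1$. If $b=1$, put $Y'=s\kappa$. Its coordinates have second moment at most one, so (F1) bounds their $L^q$ norms by $q^{k/2}$.

If $b\ge2$, draw $Y'$ given $X$ from Lemma 1 with $a=s\kappa$. For $\emptyset\ne U\subsetneq B$, apply (F2) to each $X^\alpha$ in turn:
$$(\mathbb E\|\kappa\|_{U,\infty}^q)^{1/q}\le Cq^{k/2}N^{k/q}\max_{A'\subset A}\|g\|_{U\cup A',\infty}\le Cq^{k/2}.$$
The last step holds because $U\cup A'$ and its complement both meet $B$, and one of them has at most $h$ elements.

In either case, $Y=\sum_\alpha X^\alpha+Y'$ has $\|Y_i\|_{L^q}\le Cq^k$. By (1) and (2), the polynomial
$$\Phi(s)=\mathbb EF(Y)=\mathbb E\big(e^{s\kappa(\nabla)}F\big)\Big(\sum_\alpha X^\alpha\Big)$$
is at least $-1$ on $[-1,1]$. To find its coefficients, use the identity
$$\mathbb E\big[\kappa(\xi)^pe^{\xi\cdot\sum X^\alpha}\big]=e^{|A|\|\xi\|^2/2}\,\mathbb E\Big(\sum_{S\supset B}\kappa_S(\xi)\Big)^p .$$
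Substitute $\nabla$ for $\xi$, and apply both sides to the harmonic polynomial $F$ at zero. This gives
$$p!\,\Phi_p=\sum_{S_1,\dots,S_p\supset B}\big\langle f_j,\ \mathbb E\,\kappa_{S_1}\otimes\dots\otimes\kappa_{S_p}\big\rangle,\qquad j=\sum_i|S_i|\le k. \tag{5}$$
In particular, $\Phi_1=\langle f_\ell,g\rangle$. By (4), it suffices to bound (5) for even $p$.

*Parity.* Changing the sign of $X^\alpha$ shows that, for even $p$, a term vanishes unless each $\alpha\in A$ belongs to an even number of the $S_i$. Thus a non-zero term satisfies $2|S_i|+(p-2)b\le k$ for every $i$. There are two possibilities: all the $S_i$ are short, or $p=2$ and $S_1=S_2$ has size $h$. If $b>h$, neither occurs, which starts the induction.

*Short sets.* Let $\tilde X$ be an independent copy of $X$. For short $S$,
$$\mathbb E\langle\kappa_S(X),\kappa_S(\tilde X)\rangle^2=\|g\|_{S,4}^4\le1. \tag{6}$$
Hölder's inequality and (F1) give
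$$\|\mathbb E\,\kappa_{S_1}\otimes\dots\otimes\kappa_{S_p}\|^2=\mathbb E\prod_i\langle\kappa_{S_i}(X),\kappa_{S_i}(\tilde X)\rangle\le C.$$
Since $\|f_j\|\le C$, these terms are bounded.

*Sets of size $h$.* Put $D=\mathbb E\,\kappa_S\otimes\kappa_S$. This tensor has $2h$ slots and consists of two copies of $g$ contracted along $I\setminus S$. Let $\tilde B$ be the union of the two copies of $B$. We apply the induction hypothesis to $D$ and $\tilde B$. A set $T\in\mathcal S(\tilde B)$ consists of a subset $U$ of the first copy of $S$ and a subset $U'$ of the second.

Suppose that $T\not\supset\tilde B$. After exchanging the copies if necessary, both $U$ and $S\setminus U'$ meet $B$. Apply the first copy as a map with inputs $U$, and then the second as a map with outputs $S\setminus U'$. This shows that
$$\|D\|_{T,\infty}\le\|g\|_{U,\infty}\|g\|_{S\setminus U',\infty}\le1 .$$

Suppose instead that $T\supset\tilde B$. Since $|U|+|U'|\le h$, both $U$ and $U'$ are short. Express $\|D\|_{T,4}^4$ by the identity in (6). The inner product that appears is a conditional expectation of the product of two variables, distributed as the inner products in (6) for $U$ and $U'$. Jensen's inequality, the Cauchy–Schwarz inequality, and (F1) give $\|D\|_{T,4}\le C$.

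Hence $|\langle f_{2h},D\rangle|\le C$, which completes the proof. ∎

### A.4 The upper bound in Theorem 2

**Lemma 3.** *Let $M$ be a sufficiently large constant depending on $k$. For an integer $m\ge1$ and $f^\circ\in\mathcal P$, put*
$$\mathcal P_0=\{f\in\mathcal P:\|f-f^\circ\|_*\le M/\sqrt m\},\qquad H=mN^h\log N+m^k.$$
*Then $\mathcal P_0$ is covered by $e^{CH}$ balls of $\|\cdot\|_*$-radius $M/(2\sqrt m)$ with centers in $\mathcal P$.*

To deduce the upper bound, take $M$ larger than the $\|\cdot\|_*$-diameter of $\mathcal P$. Apply the lemma with $m=1,4,16,\dots$, and stop when $m$ is of order $R^{2k}\delta^{-2}$. By (3), this produces a $\delta$-net in $L^2$. The logarithms of the successive covering numbers form geometric sums, which gives the stated bound.

*Proof of Lemma 3.* If $m>N$, the ambient dimension is at most $m^k$, and a volume argument suffices. Assume that $m\le N$.

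In this proof, $C$ and $O(\cdot)$ do not depend on $M\ge1$, whereas $C_M$ may. Call a set *small* if it is covered by $e^{C_MH}$ balls of radius $C/\sqrt m$. This property is preserved by bounded operators, by sums of boundedly many sets, and by unions of $e^{CH}$ sets. It suffices to show, for each $1\le\ell\le k$, that
$$\mathcal R=\{f_\ell-f^\circ_\ell:f\in\mathcal P_0\}$$
is small. We can then combine the covers, move their centers into $\mathcal P$, and choose $M$ large.

**Step 1: factorization.** Fix $B\ne\emptyset$. Put $m_S=m^2$ for short $S$, and $m_S=m$ otherwise. By Lemma 2 and duality, each $r\in\mathcal R$ is a sum $\sum_{S\in\mathcal S(B)}r_S$. Here $\|r_S\|_{S,4/3}\le C$ for short $S$, and $\|r_S\|_{S,1}\le C$ otherwise. In both cases, the singular values $\sigma_i$ of $r_S$ satisfy
$$\sum_{i\le m_S}\sigma_i\le C\sqrt{m_S/m},\qquad\sum_{i>m_S}\sigma_i^2\le C/m.$$
Let $\Gamma_S:\mathbb R^{m_S}\to V^S$ have as columns the leading singular vectors multiplied by $(mm_S)^{1/4}\sigma_i^{1/2}$. Then
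$$r=\sum_{S\in\mathcal S(B)}\Gamma_Sv_S+O(m^{-1/2}),\qquad\|\Gamma_S\|_{\rm HS}^2\le Cm_S,\qquad\|v_S\|\le Cm^{-1/2}, \tag{7}$$
with $v_S\in\mathbb R^{m_S}\otimes V^{I\setminus S}$.

Changing $\Gamma_S$ by at most one in Hilbert–Schmidt norm preserves (7). Each $\Gamma_S$ has at most $mN^h$ entries. We may therefore choose the family $(\Gamma_S)$ from a fixed list of $e^{CH}$ families.

**Step 2: a resolvent expansion.** The terms in (7) act on overlapping sets of slots. We separate them by the expansion that Weinberg (1964) and van Winter (1964) used for many-particle resolvents. Define
$$L(\emptyset)=m^k,\qquad L(B')=m^{k-1-|B'|}\quad(B'\ne\emptyset).$$
If $S\in\mathcal S(B)$ meets $B'\subset B$, then
$$m_SL(B')\le L(B'\setminus S). \tag{8}$$
Indeed, if $B'\subset S$, the left side is at most $m^2m^{k-2}$. Otherwise $S$ is not short, so $m_S=m$.

Let $A=I\setminus B$, let $W$ be a subspace of $V^A$, and let $P_W$ project onto $W\otimes V^B$. An operator on $W\otimes V^U$, with $U\subset B$, acts as the identity on the remaining slots. Its trace and Hilbert–Schmidt norm are computed on $W\otimes V^U$.

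Put $\Lambda_S=P_W\Gamma_S\Gamma_S^\top P_W$, a positive semidefinite operator on $W\otimes V^{S\cap B}$. Assume that
$$\operatorname{tr}\Lambda_S\le C_ML(B\setminus S)\quad\text{for all }S\in\mathcal S(B). \tag{9}$$
For $T,U\subset B$, define
$$\Omega_T=\Big(\mathrm{Id}+\sum_{S:\,S\cap B\subset T}\Lambda_S\Big)^{-1},\qquad Q_U=\sum_{T\subset U}(-1)^{|U\setminus T|}\Omega_T .$$
We claim that every tensor $r$ of the form (7) satisfies
$$P_Wr=-\sum_{\emptyset\ne U\subset B}Q_UP_Wr+O(m^{-1/2}), \tag{10}$$
and that, for $U\ne\emptyset$,
$$\|Q_U\|_{\rm op}\le2^k,\qquad\|Q_U\|_{\rm HS}^2\le C_ML(B\setminus U). \tag{11}$$

Möbius inversion gives $\Omega_B=\mathrm{Id}+\sum_{U\ne\emptyset}Q_U$. Moreover,
$$\|\Omega_BP_W\Gamma_S\|_{\rm op}^2=\|\Omega_B\Lambda_S\Omega_B\|_{\rm op}\le1.$$
Thus $\Omega_BP_Wr=O(m^{-1/2})$, which proves (10). The operator bound in (11) is immediate.

For the other bound, fix $U$ and put $Z_T=\sum_{T\subset T'\subset U}(-1)^{|U\setminus T'|}\Omega_{T'}$. Then $Z_\emptyset=Q_U$ and $Z_U=\Omega_U$. For $T\ne U$, the signs sum to zero, so we may replace $\Omega_{T'}$ by $\Omega_{T'}-\Omega_T$. The resolvent identity yields
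$$Z_T=-\sum_{S:\,S\cap B\subset U,\ S\cap B\not\subset T}\Omega_T\Lambda_SZ_{T\cup(S\cap B)} .$$
Consequently, $Q_U$ is a signed sum of boundedly many products
$$\Lambda_{S_1}\Omega_{T_1}\Lambda_{S_2}\Omega_{T_2}\cdots\Lambda_{S_j}\Omega_{T_j},$$
where $T_i=(S_1\cup\dots\cup S_i)\cap B$ increases strictly to $U$.

Define operators on $W\otimes V^{T_i}$ by
$$\Psi_1=\Lambda_{S_1}\Omega_{T_1}^{1/2},\qquad \Psi_i=\Psi_{i-1}\Omega_{T_{i-1}}^{1/2}\Lambda_{S_i}\Omega_{T_i}^{1/2}.$$
Each $\Lambda_{S_i}^{1/2}\Omega_{T_i}^{1/2}$ is a contraction, so $\|\Psi_1\|_{\rm HS}^2\le\operatorname{tr}\Lambda_{S_1}$. The partial trace of $\Lambda_{S_i}$ over $T_i\setminus T_{i-1}$ has operator norm at most $\|\Gamma_{S_i}\|_{\rm HS}^2$. Hence
$$\|\Psi_i\|_{\rm HS}^2\le\|\Psi_{i-1}\Omega_{T_{i-1}}^{1/2}\Lambda_{S_i}^{1/2}\|_{\rm HS}^2\le Cm_{S_i}\|\Psi_{i-1}\|_{\rm HS}^2 .$$
The product above is $\Psi_j\Omega_U^{1/2}$, so (8) and (9) prove (11).

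**Step 3: if $\dim W\le C_ML(B)$, then $P_W\mathcal R$ is small.** We use induction on $|B|$. For $B=\emptyset$, cover a ball of radius $M/\sqrt m$ in dimension $C_Mm^k$.

For $B\ne\emptyset$, fix a family $(\Gamma_S)$ from the list. We have $\operatorname{tr}\Lambda_S\le Cm_S\dim W$, so (9) follows from (8). Let $W_U\subset W\otimes V^U$ be spanned by the right singular vectors of $Q_U$ with singular value at least $1/M$. By (11), $\dim W_U\le C_ML(B\setminus U)$. Since $\|r\|\le M/\sqrt m$,
$$Q_UP_Wr=Q_UP_{W_U}r+O(m^{-1/2}).$$
Each $P_{W_U}\mathcal R$ is small by induction. Equation (10), followed by a union over the list, proves the assertion.

If $\ell<k$, take $A=\emptyset$ and $W=\mathbb R$. Since $L(I)\ge1$, the set $\mathcal R$ is small. From now on, $\ell=k$.

**Step 4: product subspaces.** We show that $P_W\mathcal R$ is small whenever $W=\bigotimes_{\alpha\in A}V_\alpha$, where each $V_\alpha\subset V$ has dimension $m$. Taking $A=\emptyset$ will finish the proof.

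We again use induction on $|B|$. The case $B=\emptyset$ follows from Step 3. The case $|B|=1$ with $k\ge4$ is Step 5. In all other cases, no singleton is short.

Fix a family $(\Gamma_S)$. For $\alpha\in B$, choose an $m$-dimensional space $V_\alpha$ containing the range of $\Gamma_{\{\alpha\}}$. For $U\subset B$, let $\Pi_U$ project onto $\bigotimes_{\alpha\in U}V_\alpha^\perp$. By telescoping, $P_W(\mathrm{Id}-\Pi_B)r$ is a sum of contractions applied to $P_{W\otimes V_\alpha}r$, for $\alpha\in B$. These terms range over small sets by induction.

The tensor $\Pi_Br$ has a representation (7), with $\Gamma_S$ replaced by $\Pi_{S\cap B}\Gamma_S$. Its singleton terms vanish. For $|S|\ge2$, the product form of $W$ gives
$$\operatorname{tr}\Lambda_S\le Cm^{|A\setminus S|}m_S\le CL(B\setminus S).$$
The last step uses $|A\setminus S|+|B\setminus S|\le k-2$, and the fact that $m_S=m$ unless $B\subset S$. Step 2 therefore applies, and
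$$P_W\Pi_Br=-\sum_{U\ne\emptyset}\Pi_{B\setminus U}(Q_U\Pi_U)P_Wr+O(m^{-1/2}).$$
Define $W_U$ as in Step 3, using $Q_U\Pi_U$ in place of $Q_U$. Step 3 shows that every term ranges over a small set. A union over the list completes the induction.

**Step 5: one remaining slot, with $k\ge4$.** Let $G$ be a standard normal element of $W\otimes V$. Take independent standard normal vectors $X^\alpha$, for $\alpha\in A$. Let $u^\alpha$ be the normalized projection of $X^\alpha$ onto $V_\alpha$, and put
$$\kappa=G((u^\alpha)_{\alpha\in A},\cdot)\in V .$$
Given $X$, this vector is standard normal. For two values $X,\tilde X$, its cross-covariance is $\rho\,\mathrm{Id}$, where $\rho=\prod_\alpha\langle u^\alpha,\tilde u^\alpha\rangle$. For independent $X,\tilde X$ and $p\le k$, we have $\mathbb E\rho^{2p}\le Cm^{-p(k-1)}$.

Consider
$$\Phi(s)=\mathbb E_XF\Big(\sum_\alpha X^\alpha+s\kappa\Big)=\sum_p\Phi_p(f)s^p .$$
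Let $\Xi(G)$ be the $X$-expectation of $\omega$ at the vector with coordinates $|\sum_\alpha X_i^\alpha|+|\kappa_i|$. By (1), $\Phi(s)\ge-\Xi(G)$ for all $f\in\mathcal P$ and $|s|\le1$. By (2), $\mathbb E\,\Xi\le1$.

The vector $\kappa$ is odd in each of the $k-1$ vectors $X^\alpha$, while $\nabla F$ has degree at most $k-1$. Only the multilinear part of $\nabla F(\sum X^\alpha)$ therefore contributes to $\Phi_1$. Thus
$$\Phi_1(f)=c_m^{k-1}\langle f_k,G\rangle,\qquad c_m=m^{-1}\mathbb E\|P_{V_\alpha}X^\alpha\|\ge c/\sqrt m. \tag{12}$$

Let $p\ge2$ be even. Then $p!\,\Phi_p(f)=\mathbb E_X\langle\mathcal T,\kappa^{\otimes p}\rangle$, where $\mathcal T=\nabla^pF(\sum X^\alpha)$. By harmonicity, $\mathcal T$ is symmetric and traceless, and $\mathbb E\|\mathcal T\|^2\le C\|f\|_*^2$. For symmetric traceless tensors $\zeta,\zeta'$, pairing the normal factors gives
$$\mathbb E_G\big[\langle\zeta,\kappa(X)^{\otimes p}\rangle\langle\zeta',\kappa(\tilde X)^{\otimes p}\rangle\big]=p!\,\rho^p\langle\zeta,\zeta'\rangle. \tag{13}$$
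In particular, $\mathbb E_G\Phi_p(f^\circ)^2\le C$.

To bound $\Phi_p(f-f^\circ)$ uniformly, replace $\mathcal T$ by its conditional expectation given the projections $P_{V_\alpha}X^\alpha$. Then replace it by its even part. Neither operation changes $\Phi_p$. The resulting polynomial has degree at most $2h-p$ in $(k-1)m$ normal variables.

Let $e_1,\dots,e_J$ be an orthonormal basis of the scalar polynomials of that degree, so $J\le Cm^{2h-p}$. Expand $\mathcal T$ in this basis and in an orthonormal basis of the symmetric traceless tensors, which has at most $N^p$ elements. The Cauchy–Schwarz inequality and (13) yield
$$\begin{aligned}
\mathbb E_G\sup_{f\in\mathcal P_0}\Phi_p(f-f^\circ)^2
&\le\frac{CM^2}mN^p\,\mathbb E\Big[\rho^p\sum_{i\le J}e_i(X)e_i(\tilde X)\Big]\\
&\le\frac{CM^2}mN^p\sqrt J\,m^{-p(k-1)/2}\\
&\le CM^2m^{h-1}(Nm^{-k/2})^p .
\end{aligned}$$
Put $\beta=(k-h+1)/2$ and $s_0^2=\min\{1,m^\beta/N\}$. After multiplication by $s_0^{2p}$, the last bound is at most $CM^2$. Equations (4) and (12) now give
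$$\mathbb E_G\sup_{f\in\mathcal P_0}|\langle f_k,G\rangle|\le CMm^{(k-1)/2}/s_0 .$$
By (F4), the logarithm of the $m^{-1/2}$-covering number of $P_W\mathcal R$ is at most
$$CM^2\max\{m^k,Nm^{k-\beta}\}.$$

It remains to compare this with $H$. The difference $\beta h-(k-1)$ equals $(h-1)(h-2)/2$ for even $k$, and $h(h-2)/2$ for odd $k$. It is non-negative because $h\ge2$. If $N>m^\beta$, it follows that
$$Nm^{k-\beta}\le mN\,m^{\beta(h-1)}\le mN^h .$$
Otherwise the maximum is $m^k$. Hence $P_W\mathcal R$ is small. ∎

### A.5 Proof of Theorem 3

Suppose first that $n>d^{k+1}$, so $\psi=d^k/n$. The flat-top estimator is unbiased for the degree-$k$ truncation of $f$, with integrated variance at most $(2d+1)^k/n$. That truncation and $f$ have the same projection onto the closed convex set $\mathcal P$. Since the projection is a contraction, the result follows.

Suppose that $n\le d^{k+1}$. The case $\psi=1$ is immediate from $\|\hat f_+\|\le3^k$ and $\|f\|\ge1$. Otherwise,
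$$\psi\ge\max\big\{\sqrt{d^h/n},\,n^{-1/(k+1)}\big\},$$
so Theorem 2 gives $\tau^{-2}\le C(\log d)^C\psi$.

By (F1), each $w$ satisfies $\mathbb E_fw^2\le\|f\|\|w\|_{L^4}^2\le3^k\|f\|$. Truncation therefore causes a bias of at most $3^k\|f\|/\tau$. Put $Z=\max_w|\hat w-\langle f,w\rangle|$. Bernstein's inequality and a union bound over at most $|\mathcal N|^2$ functions give $\mathbb EZ^2\le C\|f\|^2\tau^{-2}$.

Let $g^*\in\mathcal N$ be closest to $f$. Testing in the direction $\hat f_+-g^*$ and using the definition of $\hat f_+$, we obtain
$$\|\hat f_+-g^*\|\le2\max_w|\langle g^*,w\rangle-\hat w|\le2\|g^*-f\|+2Z .$$
Since $\|g^*-f\|\le\inf_{g\in\mathcal P}\|g-f\|+\sqrt\psi$, the theorem follows. ∎

### A.6 The lower bounds in Theorems 1 and 2

Consider polynomials $f_\varepsilon$, indexed by $\varepsilon\in\{-1,1\}^J$, with the following properties.

- The squared distance $\|f_\varepsilon-f_{\varepsilon'}\|^2$ is at least $ca^2$ times the Hamming distance.
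- For at least half of the indices, $f_\varepsilon\in\mathcal P$ and $\|f_\varepsilon-1\|^2\le Ca^2J$.

A Hamming ball of radius $J/4$ contains at most a fraction $e^{-J/8}$ of the indices. Greedy selection therefore gives at least $e^{J/8}/2$ of these densities, with mutual squared distances at least $ca^2J$.

Their $n$-fold Kullback–Leibler divergences from the uniform density are at most $Cna^2J$. If $na^2\le c_0$ for a small constant $c_0$, Fano's inequality bounds the minimax MISE below by $ca^2J$ once $J$ exceeds a constant. For bounded $J$, the same conclusion follows from the two-point bound $c/n$, obtained from $1$ and $1+n^{-1/2}\cos\theta_1$.

*First family.* For $1\le m\le d$, take the $J\asymp m^k$ non-negative frequencies with $|t|=k$ that are supported on the first $m$ coordinates. Put
$$f_\varepsilon=1+a\sum_t\varepsilon_t\cos(t\cdot\theta).$$
By (F5), both properties hold if $a^2\le cm^{-k-1}$. Choosing $m=\min\{d,\lfloor n^{1/(k+1)}\rfloor\}$ and $a^2=c/n$ gives the lower bound
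$$c\min\{d^k/n,\ n^{-1/(k+1)}\}. \tag{14}$$

*Second family.* Write $z_j=e^{i\theta_j}$, $z^S=\prod_{j\in S}z_j$, $d'=\lfloor d/2\rfloor$, and $D=\binom{d'}h$. Let $S$ range over the $h$-subsets of $\{d'+1,\dots,2d'\}$. For $1\le m\le d'$ and a small constant $\lambda\in(0,1)$, put
$$v_i=D^{-1/2}\sum_S\varepsilon_{iS}z^S,\qquad f_\varepsilon=1-\lambda+\frac\lambda{2m}\sum_{i=1}^m|z_i+v_i|^2 .$$
Each $f_\varepsilon$ belongs to $\mathcal P$. The coefficients of $\bar z_iz^S$ give the first property, with $J=mD$ and $a^2=\lambda^2/(m^2D)$. For random signs and fixed $\theta$, the variables $|z_i+v_i|^2-2$ are independent and centered, with bounded variance. Hence $\mathbb E_\varepsilon\|f_\varepsilon-1\|^2\le C\lambda^2/m$, and Markov's inequality gives the second property.

If $n\le Dd'^2$, choose $m=\lceil\sqrt{n/D}\rceil$. This gives the lower bound $c\min\{1,\sqrt{d^h/n}\}$. If $n>Dd'^2$, then $\sqrt{d^h/n}\le C/d$. Since $\min\{1/d,d^k/n\}\le n^{-1/(k+1)}$, the bound (14) already suffices. This proves Theorem 1.

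For Theorem 2, take $a^2=cm^{-k-1}$ in the first family. Both families then have squared separation at least $c/m$. Choose $m=\lfloor c'\delta^{-2}\rfloor$ with $c'$ sufficiently small. The resulting packings have logarithmic sizes at least $c\delta^{-2k}$ and $cd^h\delta^{-2}$. ∎

### A.7 Proof of Theorem 4

Put $\lambda_t=\phi_t(K)$. Parseval's identity gives
$$\mathrm{MISE}_f[\hat f_K]=\sum_t\Big\{|\phi_t(f)|^2|1-\lambda_t|^2+\frac{|\lambda_t|^2}n\big(1-|\phi_t(f)|^2\big)\Big\}.$$
If $|\lambda_t|\le1/2$ for some $0<|t|\le k$, the density $1+\cos(t\cdot\theta)$ has risk at least $1/16$. Otherwise the uniform density has risk at least $cd^k/n$. This proves the first inequality.

For the second, let $D=\binom dh$ and $f=D^{-1}|\sum_{|S|=h}z^S|^2$. Ordered pairs of disjoint sets give at least $cD^2$ distinct frequencies with $\phi_t(f)=1/D$. Whatever $\lambda_t$ is, each contributes at least $c\min\{D^{-2},n^{-1}\}$. Summing proves the claim. ∎

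## References

Blekherman, G. (2006). There are significantly more nonnegative polynomials than sums of squares. *Israel J. Math.* 153.

Chacón, J. E., Montanero, J., and Nogales, A. G. (2007). A note on kernel density estimation at a parametric rate. *J. Nonparametr. Stat.* 19.

Charikar, M. and Wirth, A. (2004). Maximizing quadratic programs: extending Grothendieck's inequality. *Proc. FOCS*.

De, A. and Servedio, R. A. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. *Proc. STOC*.

Eskenazis, A. and Ivanisvili, P. (2022). Learning low-degree functions from a logarithmic number of random queries. *Proc. STOC*.

Eskenazis, A., Ivanisvili, P., and Streck, L. (2023). Low-degree learning and the metric entropy of polynomials. *Discrete Analysis* 2023:17.

Fernández-Durán, J. J. and Gregorio-Domínguez, M. M. (2014). Modeling angles in proteins and circular genomes using multivariate angular distributions based on multiple nonnegative trigonometric sums. *Stat. Appl. Genet. Mol. Biol.* 13.

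Glad, I. K., Hjort, N. L., and Ushakov, N. G. (2003). Correction of density estimators that are not densities. *Scand. J. Statist.* 30.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kahane, J.-P. (1985). *Some Random Series of Functions*, 2nd ed. Cambridge University Press.

Kane, D. (2017). A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. *Ann. Probab.* 45.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lust-Piquard, F. (1986). Inégalités de Khintchine dans $C_p$ $(1<p<\infty)$. *C. R. Acad. Sci. Paris* 303.

Pisier, G. (2003). *Introduction to Operator Space Theory*. Cambridge University Press.

Politis, D. N. and Romano, J. P. (1999). Multivariate density estimation with general flat-top kernels of infinite order. *J. Multivariate Anal.* 68.

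Tsuruta, Y. (2026). Wrapped flat-top kernel density estimation with circular data. arXiv:2603.01402.

van Winter, C. (1964). Theory of finite systems of particles I. The Green function. *Mat.-Fys. Skr. Danske Vid. Selsk.* 2.

Watson, G. S. and Leadbetter, M. R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.* 34.

Weinberg, S. (1964). Systematic solution of multiparticle scattering problems. *Phys. Rev.* 133.

Weissler, F. B. (1980). Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. *J. Funct. Anal.* 37.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
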